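# A Gevrey Threshold for Nonlinear Bayesian Additive Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear DistBART predicts an outcome from a distribution $G$ with a sum of trees that split on box probabilities $G(A)$. We determine how well such ensembles learn a function $g$ of the mean of $G$. For links with $s$ derivatives, the worst-case error of the best ensemble with $L$ leaves has exact order $(\log L)^{-2s}$. Away from the endpoints of the range of the mean, the posterior contracts at a polynomial rate for every population if and only if $g$ is Gevrey of order 2, meaning $|g^{(k)}|\le C^{k+1}(k!)^2$. If the mean is replaced by a nondegenerate sparse additive functional with $\alpha$-Hölder components in $d$ variables, the threshold becomes $1+\alpha/d$. The lower bounds cover soft trees, arbitrary depth and learned boxes. Logarithmic rates persist when all the distributions have smooth densities.

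## 1 Introduction

In distribution regression we observe $Y_i=f_0(G_i)+\varepsilon_i$ for $i=1,\dots,N$, where the $G_i$ are drawn from a population $\mathscr G$ of distributions on $[0,1]^P$. DistBART (Linero, Murray and Bose, 2026) summarizes $G$ by the probabilities it assigns to the leaves of decision trees. Its linear version fits $f_\psi(G)=\int\psi\,dG$, and contracts at a polynomial rate when $\psi$ is sparse additive. Its nonlinear version passes the leaf probabilities to a second sum of trees. The nonlinear version predicted best in the election study of Linero et al., but their contraction theorem does not cover it.

We ask whether the second layer can learn the simplest nonlinear functionals,
$$f_0(G)=g\{f_\psi(G)\}.\tag{1}$$
We call $f_\psi(G)$ the *index* and $g$ the *link*. An example is an outcome that depends nonlinearly on mean income, and hence on a single univariate marginal. Tree ensembles learn $g$ and $f_\psi$ separately at polynomial rates, so one might expect the same for (1). This fails even for some infinitely differentiable links.

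Write $\gamma=1+\alpha/d$, so that $\gamma=2$ for the mean. Our contributions are as follows.

- We show that ensembles with $L$ leaves reproduce the frequencies of the link up to order $(\log L)^\gamma$ and no further. This gives the exact approximation rate $(\log L)^{-\gamma s}$ for $C^s$ links.
- We characterize the links that the posterior learns at a polynomial rate as the Gevrey class of order $\gamma$. For $C^s$ links we find the contraction rate up to a factor $\log\log N$.
- We give a population of smooth densities on which $|\operatorname{mean}(G)-1/2|$ cannot be learned faster than logarithmically.

## 2 Background

### 2.1 Trees on Distributions

A *box* is a product of intervals in $[0,1]^P$. A *hard ensemble* is a finite sum of binary trees with rules $[G(A)\le c]$, where $A$ is a box and $c\in\mathbb R$. We write it as $F=\sum_\ell\mu_\ell1_\ell$, summing over the leaves of all trees, and call $\sum_\ell|\mu_\ell|$ its *weight*.

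A *soft ensemble* replaces each rule by a logistic gate with bandwidth $\tau$ (Linero and Yang, 2018). It is the average of the hard ensembles obtained by adding independent logistic noise to the cutpoints.

Our upper bounds use the class $\mathcal F_L$ of hard ensembles with at most $L$ leaves and weight at most $L$. Our lower bounds hold for the larger class $\mathcal F_L^+$, which consists of:

- hard ensembles with at most $L$ leaves and any weight;
- averages of hard ensembles, with any number of leaves, whose average weight is at most $L$.

The second type includes soft ensembles and posterior means.

### 2.2 Related Results

**Rates for trees and for distribution regression.** Contraction of Bayesian tree ensembles with Euclidean predictors is studied by Ročková and van der Pas (2020) and Linero and Yang (2018). McCartan and Huang (2026) give rates for random tree features. Polynomial losses of efficiency are known for single trees on additive models (Tan et al., 2022) and for Gaussian processes on compositions (Giordano et al., 2022). Kernel theory for distribution regression (Szabó et al., 2016; Bachoc et al., 2025) places $f_0$ in a reproducing kernel Hilbert space. We know of no earlier rate for trees that split on $G(A)$.

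**Query complexity.** The exponent $1+\alpha/d$ also governs quantum integration of Hölder functions (Novak, 2001, building on Nayak and Wu, 1999). There the measure is known and the integrand is queried. Here the integrand is fixed, the measure is queried, and the cost is ensemble size. We borrow from that literature the separation into coarse and fine scales and Bakhvalov's use of disjoint perturbations. We also use the switching lemma of Håstad (1986), in the manner of Linial, Mansour and Nisan (1993), and Maurey's sampling argument, in the manner of Barron (1993).

**Gevrey classes.** A function $g$ is *Gevrey of order $\gamma$* on $(0,1)$ if each compact $I\subset(0,1)$ has a constant $C$ with $\sup_I|g^{(k)}|\le C^{k+1}(k!)^\gamma$ for all $k\ge0$. For $\gamma>1$ we use three standard facts (Rodino, 1993).

1. The class is closed under products.
2. It contains a *cutoff* equal to 1 on any given compact set. By a cutoff we mean a nonzero member $\chi$ with $0\le\chi\le1$ and compact support in $(0,1)$.
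3. A continuous function with compact support in $(0,1)$ belongs to the class if and only if its $r$th Fourier coefficient is $O(e^{-c|r|^{1/\gamma}})$ for some $c>0$.

## 3 Learning Nonlinear Functionals

Throughout, $\psi$ is continuous with range $[0,1]$, and $g:[0,1]\to[-1,1]$ is continuous. Fix $d\ge1$ and $0<\alpha\le1$. For a $d$-dimensional axis-parallel cube $K$, let $\square_K\psi$ be the alternating sum of $\psi$ over its $2^d$ vertices.

**Assumption 1 (Smoothness).** We have $\psi=\sum_{v=1}^S\psi_v$, where each $\psi_v$ is $\alpha$-Hölder and depends on at most $d$ coordinates.

**Assumption 2 (Nondegeneracy).** There is $c_0>0$ such that, for every $n$, some $d$-dimensional axis-parallel slice of $[0,1]^P$ contains $n$ disjoint closed cubes with $|\square_K\psi|\ge c_0n^{-\alpha/d}$.

The upper bounds need only Assumption 1, and the lower bounds need only Assumption 2. Every continuous nonconstant $\psi$ satisfies Assumption 2 with $d=\alpha=1$. Both assumptions therefore hold with $\gamma=2$ for the mean, and for every sum of Lipschitz main effects. Appendix D verifies this and gives examples for every $d$ and every $\alpha<1$.

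### 3.1 Approximation

**Theorem 1.**

*(a) Under Assumption 1 there is a constant $C$ with the following property. For every integer $q\ge1$, every $|\xi|\le q^\gamma$ and every $\vartheta$, some $F\in\mathcal F_{\exp(Cq)}$ of depth at most $Cq$ satisfies*
$$\sup_G|F(G)-\cos\{\xi f_\psi(G)+\vartheta\}|\le e^{-q}.$$

*(b) Under Assumption 2, let $\chi$ be a cutoff. There are a constant $C$ and populations $\mathscr G_1,\mathscr G_2,\dots$, all keeping the index in one compact subset of $(0,1)$, such that for all $g$, all $k,L\ge1$ and all $F\in\mathcal F_L^+$,*
$$\Big\{\sum_{|r|\ge Ck^\gamma}|\widehat{\chi g}(r)|^2\Big\}^{1/2}\le7\|F-f_0\|_{L_2(\mathscr G_k)}+10L\,2^{-k/2}.$$

*(c) Under both assumptions, for every $s>0$, as $L\to\infty$,*
$$\sup_{\mathscr G}\ \sup_{\|g\|_{C^s}\le1}\ \inf_{F\in\mathcal F_L}\|F-f_0\|_{L_2(\mathscr G)}\asymp(\log L)^{-\gamma s}.$$
*The same holds with $\mathcal F_L^+$ in place of $\mathcal F_L$.*

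Informally, $L$ leaves allow about $q=\log L$ splits to interact. These locate the index in a window of width $q^{-\alpha/d}$. Within that window, a signed sum of trees behaves like a polynomial of degree $q$, which improves the resolution by a further factor $q$.

### 3.2 Posterior Concentration

**Assumption 3 (Model and Prior).** The $G_i$ are i.i.d. from $\mathscr G$, and the errors are i.i.d. standard normal and independent of them. The prior $\Pi$ is as follows.

- The number of trees $T$ is geometric.
- A node at depth $j$ splits with probability $a(1+j)^{-b}$, where $0<a<1$ and $b>0$ (Chipman et al., 2010).
- Each rule draws its box uniformly from a finite dictionary $\mathcal A_N$ and its cutpoint uniformly from $[0,1]$.
- Leaf values are independent $\operatorname{Normal}(0,\sigma_\mu^2/T)$.
- Trees are either hard, or soft with a common exponentially distributed bandwidth.

Following Linero et al. (2026), we truncate the prior, here to $\sup_G|F(G)|\le2$. We use the fractional posterior
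$$\Pi_N(dF)\propto e^{\eta\mathcal L(F)}\,\Pi(dF),\qquad\mathcal L(F)=-\tfrac12\sum_i\{Y_i-F(G_i)\}^2,\qquad0<\eta<1.$$
It *contracts at rate* $\epsilon_N$ if $\Pi_N(\|F-f_0\|_{L_2(\mathscr G)}>U\epsilon_N)=o_P(1)$ for some constant $U$.

A population is *interior* if it keeps the index in a compact subset of $(0,1)$. Let $\bar G=\mathbb E\,G$ be the pooled distribution. The dictionary is *rich* for $\mathscr G$ if it has polynomial size and the following holds for some $\kappa>0$ and all large $N$. Every dyadic cell $Q$ of side at least $1/N$ in at most $d$ coordinates either has $\bar G(Q)\le N^{-\kappa}$, or contains some $A\in\mathcal A_N$ with $\bar G(Q\setminus A)\le N^{-\kappa}$.

The dyadic cells themselves form a dictionary that is rich for every population. The leaves of $N$ trees drawn from the BART prior are rich with high probability when $\bar G$ has continuous marginals (Appendix D).

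**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) Let the dictionary be rich for $\mathscr G$. If $g\in C^s$, the posterior contracts at rate $(\log N)^{-\gamma s}$. If $g$ is Gevrey of order $\gamma$ and $\mathscr G$ is interior, it contracts at rate $N^{-c}$ for some $c>0$.*

*(b) If $g$ is not Gevrey of order $\gamma$, there is an interior population such that, for every dictionary and every $c>0$,*
$$\Pi_N(\|F-f_0\|_{L_2(\mathscr G)}\le N^{-c})\to0$$
*in probability along a subsequence.*

*(c) For each noninteger $s>0$, there are $g\in C^s$, an interior population and $c>0$ such that, for every dictionary,*
$$\Pi_N\Big(\|F-f_0\|_{L_2(\mathscr G)}\le\frac{c\,(\log N)^{-\gamma s}}{\log\log N}\Big)=o_P(1).$$

With the dyadic dictionary, therefore, contraction is polynomial on every interior population exactly when $g$ is Gevrey of order $\gamma$.

**Remark on Inner Sample Size.** The proofs of (b) and (c) use the data only to bound the size of the ensemble. They apply unchanged when the likelihood uses empirical distributions with any inner sample sizes, when $\eta=1$, and when the prior is not truncated. The same error bounds hold for the posterior mean.

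### 3.3 Smooth Densities

The populations in Theorem 1(b) consist of discrete distributions, but slow rates do not require atoms. Let $P=1$ and $\beta>0$. Take a $C^\infty$ function $\Psi$ supported in $(0,1)$ with $\int\Psi=0$, $\int x\Psi(x)\,dx\ne0$ and $\|\Psi\|_\infty\le(1-2^{-\beta})/2$. Let $G\sim\mathscr G$ have density
$$1+\sum_{j\ge0}\ \sum_{0\le i<2^j}2^{-j\beta}U_{ji}\Psi(2^jx-i),\qquad U_{ji}\overset{\text{iid}}\sim\operatorname{Uniform}[-1,1].$$
These densities take values in $[1/2,3/2]$ and are uniformly bounded in $C^{\beta'}$ for each $\beta'<\beta$.

**Theorem 3.** *For this population and $f_0(G)=|\int x\,G(dx)-1/2|$, there is $c>0$ such that, for all large $L$,*
$$\inf_{F\in\mathcal F_L^+}\|F-f_0\|_{L_2(\mathscr G)}\ge c(\log L)^{-2\beta-4}.$$
*Under Assumption 3, the posterior mass within distance $c'(\log N)^{-2\beta-4}$ of $f_0$ is $o_P(1)$ for some $c'>0$.*

## 4 Discussion

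**Limitations.** Our hard populations are infinite-dimensional or of growing dimension, so the results are compatible with good performance when the $G_i$ vary in few directions. Theorem 2(a) treats the $G_i$ as observed, and we have not optimized its exponent $c$. For $\alpha=1<d$ we give no example satisfying Assumption 2. In that case we show only that Gevrey order $1+1/d$ is sufficient and order 2 is necessary. The lower bounds do not cover a nonlinear transformation applied after the trees are summed.

**Extensions.** The obstruction disappears if the outer trees split on a learned index. For $\tilde\psi$ with values in $[0,1]$ and $g\in C^s$,
$$\sup_G|\tilde g\{f_{\tilde\psi}(G)\}-f_0(G)|\le\|\tilde g-g\|_\infty+C\|\tilde\psi-\psi\|_\infty^{\min(s,1)}.$$
Give $\tilde g$ and $\tilde\psi$ independent bounded priors with mass at least $\exp(-\epsilon^{-C})$ on small sup-norm balls of radius $\epsilon$ around the truth. Linero and Yang (2018) prove bounds of this kind for soft BART. Lemma 3 below then gives a polynomial rate for every $s>0$. This suggests adding fitted linear functionals to the features used by the second layer.

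## A Proof of Theorem 1

Constants $c,C>0$ may change from line to line. They never depend on $q$, $k$, $L$ or $N$.

### A.1 The Upper Bound

Let $\mathcal D_{vj}$ be the partition of $[0,1]^P$ into dyadic cells of side $2^{-j}$ in the coordinates used by $\psi_v$. It has at most $n_j=2^{jd}$ cells. Cells from different partitions are treated as different indices. Telescoping the values of $\psi_v$ at cell centers gives
$$\psi=\sum_{v,j}\sum_{Q\in\mathcal D_{vj}}b_Q1_Q,\qquad|b_Q|\le B2^{-j\alpha},$$
for a constant $B$.

Call $\phi=(\phi_Q)$ *admissible* if it is nonnegative and sums to at most 1 over each partition. Put
$$m_j(\phi)=\sum_v\sum_{Q\in\mathcal D_{vj}}b_Q\phi_Q,\qquad m=\sum_{j\ge0}m_j.$$
The vector $\phi_Q=G(Q)$ is admissible and has $m(\phi)=f_\psi(G)$.

A *conjunction of order $D$* is a product of $D$ indicators $1(\phi_Q>c)$ with $c\in[0,1]$. Any multiple of it is a tree with $D+1$ leaves, of which at most one has a nonzero value. Part (a) therefore follows from the next lemma.

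**Lemma 1.** *For $|\xi|\le q^\gamma$, some linear combination of at most $e^{Cq}$ conjunctions is within $e^{-q}$ of $\cos\{\xi m(\phi)+\vartheta\}$ at every admissible $\phi$. Its weight is at most $e^{Cq}$. The orders of the conjunctions and the levels $j$ of their cells are at most $Cq$.*

*Proof.* Say that a function of admissible vectors has a *representation of order $D$ and weight $W$* if it is an integral of conjunctions of order at most $D$ against a complex measure of total variation at most $W$. Under products, orders add and weights multiply.

**One partition.** For $x\ge0$,
$$e^{\mathrm i\theta x}=1+\int_0^\infty\mathrm i\theta e^{\mathrm i\theta c}\,1(x>c)\,dc.$$
Multiply this identity over a partition $\mathcal D$ with at most $n$ cells, using coefficients $|\theta_Q|\le\theta$. By admissibility, a conjunction on distinct cells of $\mathcal D$ vanishes if its cutpoints sum to more than 1. Hence
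$$\exp\Big(\mathrm i\sum_{Q\in\mathcal D}\theta_Q\phi_Q\Big)=\sum_{E\subset\mathcal D}\int_{\mathcal S_E}e^{\mathrm i\sum_{Q\in E}\theta_Qc_Q}\prod_{Q\in E}\{\mathrm i\theta_Q1(\phi_Q>c_Q)\}\,dc,\tag{2}$$
where $\mathcal S_E=\{c\in[0,1]^E:\sum_Qc_Q\le1\}$ has volume $1/|E|!$. The weight is at most
$$\sum_l\binom nl\frac{\theta^l}{l!}\le\min\big\{e^n(1+\theta/n)^n,\ e^{2\sqrt{n\theta}}\big\}.\tag{3}$$
The first bound uses $1/l!\le e^nn^{-l}$, and the second uses $\binom nl\le n^l/l!$.

**Coarse levels.** Let $J\ge0$ be minimal with $2^{Jd}\ge q$, so that $n_J\le2^dq$. At level $j$,
$$|\xi b_Q|\le\theta_j:=Bq2^{(J-j)\alpha}.$$
By (2) and the first bound in (3), the function $\exp(\mathrm i\xi\sum_{j\le J}m_j)$ has a representation of order $S\sum_{j\le J}n_j\le Cq$. The logarithm of its weight is at most
$$S\sum_{j\le J}2^{jd}\big[1+\log\{1+B2^{(J-j)(\alpha+d)}\}\big]\le Cq.$$

**Fine levels.** For complex $|t|<2^\alpha$, write
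$$\exp\Big\{\mathrm i\xi\sum_{r\ge1}t^rm_{J+r}(\phi)\Big\}=\sum_{k\ge0}a_k(\phi)t^k.$$
Since $|\xi m_{J+r}|\le SBq2^{-r\alpha}$, the left side has modulus at most $e^{Cq}$ on $|t|=2^{\alpha/2}$. Cauchy's estimate gives $|a_k|\le e^{Cq}2^{-k\alpha/2}$. So for some $k_0\le Cq$, the sum $\sum_{k\le k_0}a_k$ is uniformly within $e^{-q}/2$ of the value at $t=1$.

Now apply (2) to each partition of level $J+r$ with $\theta_Q=t^r\xi b_Q$, and expand in powers of $t$. Each indicator carries a factor $t^r$. Thus $a_k$ has a representation of order $k$ that uses levels at most $J+k$.

On $\mathcal S_E$ we have $|\sum_Q\xi b_Qc_Q|\le\theta_{J+r}$. The weights $W_k$ of these representations therefore satisfy, for $t>0$,
$$\sum_kW_kt^k\le\prod_{r\ge1}\Big\{e^{t^r\theta_{J+r}}\sum_l\binom{n_{J+r}}l\frac{(t^r\theta_{J+r})^l}{l!}\Big\}^S.$$
Take $t=2^{-d}$. Then $n_{J+r}t^r\theta_{J+r}\le2^dBq^22^{-r\alpha}$, and the second bound in (3) shows that the product is at most $e^{Cq}$. It follows that $\sum_{k\le k_0}W_k\le2^{dk_0}e^{Cq}$, which is again $e^{O(q)}$.

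**Sampling.** Multiply $\sum_{k\le k_0}a_k$ by the coarse factor and by $e^{\mathrm i\vartheta}$, both of modulus 1, and take real parts. The result is within $e^{-q}/2$ of the target. It has a real representation of order $D\le Cq$ and total variation $W\le e^{Cq}$, involving $V\le e^{Cq}$ cells.

Draw $T$ conjunctions independently from the normalized variation measure. Give each the coefficient $\pm W/T$, with the sign of the representing measure. As $\phi$ varies, these conjunctions take at most $(TD+1)^V$ joint values. By symmetrization and the maximal inequality for finitely many Rademacher sums, the expected uniform error is at most
$$2W\sqrt{2\log\{2(TD+1)^V\}/T}.$$
This is below $e^{-q}/2$ for $T=\lceil e^{C'q}\rceil$ with $C'$ large. ∎

### A.2 The Lower Bound

Give $\{-1,1\}^n$ the uniform distribution. For a function $f$ on this cube, let $\Delta_t(f)$ be its $L_2$ distance from the polynomials of degree less than $t$. We prove the following lemma in Section A.4.

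**Lemma 2.** *Let $G_z$, $z\in\{-1,1\}^n$, be distributions such that $z\mapsto G_z(A)$ depends on at most $w$ coordinates for each box $A$. If $|f|\le1$, $F\in\mathcal F_L^+$ and $k\ge1$, then*
$$\Delta_{10wk}(f)\le\sqrt2\,\big\{\|f(z)-F(G_z)\|_2+L2^{-k/2}\big\}.$$

**The population.** Choose $\lambda>0$ such that $\chi$ is supported in $[2\lambda,1-2\lambda]$. Put
$$w=2^d,\qquad n=40wk,\qquad h_k=c_1n^{-\gamma},$$
where $c_1\le\min(\lambda/2,\lambda c_02^{-d})$ is a small constant. Take the $n$ cubes of Assumption 2.

Given $h\in[0,h_k]$, shrink each cube about its center to the smallest size at which $|\square\psi|=2^dnh/\lambda$. Such a size exists by continuity. Let $H_i^{+1}$ and $H_i^{-1}$ be uniform on the two parity classes of vertices of the $i$th shrunken cube. Label them so that
$$f_\psi(H_i^{\pm1})=\bar\psi_i\pm nh/\lambda,\qquad\bar\psi_i\in[0,1].$$

Choose $x^0,x^1$ with $\psi(x^0)=0$ and $\psi(x^1)=1$. For $u\in[\lambda,1-\lambda]$, define
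$$G_{u,h,z}=(1-\lambda)\{(1-y)\delta_{x^0}+y\delta_{x^1}\}+\frac\lambda n\sum_iH_i^{z_i},\qquad y=\frac{u-\lambda n^{-1}\sum_i\bar\psi_i}{1-\lambda}\in[0,1].$$
Its index is $u+hZ$, where $Z=\sum_iz_i$ and $|hZ|\le c_1n^{1-\gamma}\le\lambda/2$. Let $\mathscr G_k$ be the law of $G_{u,h,z}$ when $u$, $h$ and $z$ are independent and uniform. The index then lies in $[\lambda/2,1-\lambda/2]$.

For a box $A$, the difference $H_i^{+1}(A)-H_i^{-1}(A)$ is a multiple of $\square1_A$, which factors over the coordinates. It vanishes unless the $i$th cube contains a corner of the slice of $A$. There are at most $2^d$ corners and the cubes are disjoint. So Lemma 2 applies for each fixed $(u,h)$.

**Localization.** Let $\tilde g$ be the 1-periodic extension of $\chi g$. Fix $h$ and $u\in[\lambda,1-\lambda]$. The Taylor polynomial of $\chi$ at $u$ of degree $k-1$ approximates $\chi(u+hZ)$ with error at most
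$$C^{k+1}(k!)^{\gamma-1}(c_1n^{1-\gamma})^k\le C^{k+1}c_1^k\le2^{-k},$$
provided $c_1$ is small. In particular, this polynomial in $z$ is bounded by 2.

Multiply it by the best approximation to $g(u+hZ)$ of degree less than $10wk$. The product has degree less than $n/2$, so Lemma 2 gives
$$\Delta_{n/2}\{\tilde g(u+hZ)\}\le2^{-k}+2\sqrt2\,\big\{\|(F-f_0)(G_{u,h,z})\|_2+L2^{-k/2}\big\}.\tag{4}$$
For all other $u\in[0,1]$, the left side is zero.

**High frequencies have high degree.** We have
$$e^{2\pi\mathrm irhZ}=\prod_i\{\cos(2\pi rh)+\mathrm iz_i\sin(2\pi rh)\}.$$
Parseval's identity in $u$ and $z$ therefore gives
$$\int_0^1\Delta_{n/2}\{\tilde g(u+hZ)\}^2\,du=\sum_r|\widehat{\chi g}(r)|^2\Pr\big[\operatorname{Bin}\{n,\sin^2(2\pi rh)\}\ge n/2\big].$$

If $|r|\ge1/h_k$, then $[0,h_k]$ contains at least two full periods of $\sin^2(2\pi rh)$. So $\sin^2(2\pi rh)\ge1/2$ on at least a third of that interval, and there the binomial probability is at least $1/2$. The average of the last display over $h$ is thus at least
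$$\frac16\sum_{|r|\ge1/h_k}|\widehat{\chi g}(r)|^2.$$
Since $1/h_k=Ck^\gamma$, part (b) follows from (4) and Minkowski's inequality.

### A.3 Hölder Links

Extend $g$ to a 2-periodic function with $C^s$ norm at most $C$. By Jackson's theorem, it is uniformly within $Cq^{-\gamma s}$ of a trigonometric polynomial with angular frequencies at most $q^\gamma$. This polynomial has at most $q^\gamma+1$ cosine terms, each of bounded amplitude. Apply (a) to each term with $q=\lfloor c\log L\rfloor$ and $c$ small. This proves the upper bound in (c).

For the lower bound, apply (b) with $k=\lceil4\log_2L\rceil$, so that its last term is at most $10/L$. Take $r=\lceil Ck^\gamma\rceil$ and $g(u)=cr^{-s}\cos(2\pi ru)$. Then $\|g\|_{C^s}\le1$ for small $c$, and
$$\widehat{\chi g}(r)=\tfrac c2r^{-s}\{\hat\chi(0)+\hat\chi(2r)\}.$$
Since $\hat\chi(0)>0$ and $\hat\chi(2r)\to0$, the error is at least a constant times $(\log L)^{-\gamma s}$. ∎

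### A.4 Proof of Lemma 2

Let $R$ be a random restriction that independently leaves each coordinate free with probability $\rho=1/(10w)$ and otherwise assigns it a uniform sign. We use two results from O'Donnell (2014, Chapter 4).

- **Switching lemma.** For a CNF of width at most $w$, the restricted function has decision-tree depth at least $k$ with probability at most $(5\rho w)^k$, which here equals $2^{-k}$.
- **Restriction identity.** For every real $f$,
$$\mathbb E\,\Delta_k(f_R)^2=\sum_{E\subset[n]}\hat f(E)^2\Pr\{\operatorname{Bin}(|E|,\rho)\ge k\}.$$

A binomial with integer mean has that mean as a median. The identity therefore gives $\mathbb E\,\Delta_k(f_R)^2\ge\Delta_{10wk}(f)^2/2$.

Regard $F$ as a function of $z$. Each rule depends on at most $w$ coordinates, so each hard leaf is a CNF of width at most $w$, whatever its depth. Degree is at most decision-tree depth. Hence $\Delta_k\{(1_\ell)_R\}$ is at most 1, and is nonzero with probability at most $2^{-k}$.

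If $F$ has at most $L$ leaves, then $\Pr\{\Delta_k(F_R)\ne0\}\le L2^{-k}$. If $F$ has average weight at most $L$, Minkowski's inequality gives $\mathbb E\,\Delta_k(F_R)^2\le L^22^{-k}$. In both cases,
$$\mathbb E\min\{1,\Delta_k(F_R)\}^2\le L^22^{-k}.$$
Since $|f|\le1$,
$$\Delta_k(f_R)\le\|f_R-F_R\|_2+\min\{1,\Delta_k(F_R)\}.$$
Taking $L_2$ norms over $R$ proves the lemma. ∎

## B Proof of Theorem 2

Write $\|\cdot\|$ for the $L_2(\mathscr G)$ norm.

### B.1 Control of the Numerator and Denominator

The next lemma is the usual fractional-posterior argument (Bhattacharya et al., 2019; Linero et al., 2026).

**Lemma 3.** *Suppose $|F|\le2$ under the prior, $N\epsilon_N^2\to\infty$, and $\mathcal B=\{\|F-f_0\|\le\epsilon_N\}$ has prior mass at least $e^{-N\epsilon_N^2}$. Then $\Pi_N$ contracts at rate $\epsilon_N$.*

*Proof.* The average of $\mathcal L(F)-\mathcal L(f_0)$ under $\Pi(\cdot\mid\mathcal B)$ has mean at least $-N\epsilon_N^2/2$ and variance at most $4N\epsilon_N^2$. By the inequalities of Chebyshev and Jensen,
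$$\int e^{\eta\{\mathcal L(F)-\mathcal L(f_0)\}}\,d\Pi\ge e^{-2N\epsilon_N^2}$$
with probability tending to 1. Since $|F-f_0|\le3$,
$$\mathbb E\,e^{\eta\{\mathcal L(F)-\mathcal L(f_0)\}}=\big[\mathbb E\,e^{-\eta(1-\eta)(F-f_0)^2/2}\big]^N\le e^{-cN\|F-f_0\|^2}.$$
Integrate over $\|F-f_0\|>U\epsilon_N$ with $cU^2>2$, and apply Markov's inequality. ∎

### B.2 Prior Thickness

Let $q=\lfloor\zeta\log N\rfloor$ for a small constant $\zeta>0$. Let $p$ be a 2-periodic trigonometric polynomial with angular frequencies at most $q^\gamma$ and $\|p\|_\infty\le7/4$. We claim that, for large $N$,
$$\Pi(\|F-p\circ f_\psi\|\le e^{-q/2})\ge e^{-\sqrt N}.\tag{5}$$

Bernstein's inequality gives $\|p'\|_\infty\le2q^\gamma$. Applying Lemma 1 to each term of $p$ gives an ensemble $F_1$ with
$$|F_1(\phi)-p\{m(\phi)\}|\le Cq^\gamma e^{-q}$$
for all admissible $\phi$. Its weight and number of leaves are at most $L=e^{Cq}$, where we take $C\ge1$. For small $\zeta$, its cells have side at least $1/N$.

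**Boxes.** For a cell $Q$ used by $F_1$, set $\phi'_Q=0$ if $\bar G(Q)\le N^{-\kappa}$. Otherwise set $\phi'_Q=G(A)$, with $A\subset Q$ supplied by richness. For unused cells set $\phi'_Q=G(Q)$.

Then $\phi'$ is admissible for every $G$, and $\mathbb E|m(\phi')-f_\psi(G)|\le BLN^{-\kappa}$. For small $\zeta$, this gives
$$\|p\{m(\phi')\}-p\circ f_\psi\|^2\le Cq^\gamma LN^{-\kappa}\le e^{-2q}.\tag{6}$$

**Cutpoints.** Put $M=\lceil L^3\rceil$ and $\delta=e^{-L}$, and define
$$F_2(G)=\frac1M\sum_{j=0}^{M-1}F_1\{(\phi'-3j\delta)_+\}.$$
This is an average of $M$ copies of $F_1$ with cutpoints raised by $3j\delta$. Replace each conjunction that vanishes identically by a one-leaf tree with value zero. All remaining boxes lie in $\mathcal A_N$, and all remaining cutpoints lie in $[0,1]$.

The shifted vectors are admissible, and
$$|m\{(\phi'-t)_+\}-m(\phi')|\le SB\sum_j2^{-j\alpha}\min(1,2^{jd}t)\le Ct^{\alpha/(2d)}.$$
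Hence $F_2$ is within $Cq^\gamma e^{-q}$ of $p\{m(\phi')\}$, uniformly in $G$.

Now move each cutpoint of $F_2$ by at most $\delta$. For any $G$ and any rule of $F_1$, at most one of its $M$ copies changes value. So $F_2$ changes by at most $L^2/M\le e^{-q}$. Moving each leaf value by at most $\delta$ adds at most $ML\delta$.

For soft trees, restrict the cutpoint moves to $\delta/2$ and take $\tau\le\delta^2$. The probability that some logistic perturbation exceeds $\delta/2$ is then at most $2MLe^{-1/(2\delta)}$, so softness adds only $o(e^{-q})$.

Every such perturbed ensemble is uniformly within $Cq^\gamma e^{-q}$ of $p\{m(\phi')\}$. It therefore survives truncation, and by (6) it belongs to the event in (5).

**Prior mass.** The ensemble $F_2$ has at most $2L^4$ leaves. Before truncation, the prior probabilities of the required choices are at least:

- $e^{-CL^4}$ for the number of trees;
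- $cL^{-b}N^{-C}\delta$ for each split, together with its box and a cutpoint within $\delta/2$;
- $c\delta e^{-CL^6}$ for each leaf, together with a value within $\delta$;
- $c\delta^2$ for the bandwidth.

Their product is at least $\exp(-CL^{10}\log N)$, which exceeds $e^{-\sqrt N}$ for small $\zeta$. Truncation only increases this mass, so (5) follows.

**Proof of (a).** If $g\in C^s$, take a 2-periodic $C^s$ extension bounded by $3/2$, and let $p$ be its Jackson approximation. Then $\|p\circ f_\psi-f_0\|\le Cq^{-\gamma s}$.

If $g$ is Gevrey and $\mathscr G$ is interior, choose a cutoff $\chi$ equal to 1 on the support of the index. Let $p$ be the Fourier partial sum of $\chi g$ over $2\pi|r|\le q^\gamma$. Then $\|p-\chi g\|_\infty\le Ce^{-cq}$.

In either case, apply (5) and Lemma 3 with $\epsilon_N=\|p\circ f_\psi-f_0\|+e^{-q/2}+N^{-1/4}$.

### B.3 Control of the Ensemble Size

Let $X$ be the number of leaves plus the weight. Beyond a fixed depth, the splitting probability is at most $1/4$. Each tree is therefore dominated by a bounded number of subcritical branching processes, whose total size has an exponential moment. Since $T$ is geometric and the leaf variances are at most $\sigma_\mu^2$,
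$$\Pi(X>x)\le Ce^{-cx}.$$
Truncation changes only $C$, because a single one-leaf tree with value in $[-2,2]$ has fixed positive probability.

On that same event $\mathcal L(F)\ge-O_P(N)$, while $\mathcal L\le0$ everywhere. Hence
$$\int X\,1(X>N^2)\,d\Pi_N\le e^{O_P(N)}e^{-cN^2}=o_P(1).\tag{7}$$
So the posterior concentrates on $\mathcal F^+_{N^2}$. Its mean lies in $\mathcal F^+_{2N^2}$ with probability tending to 1.

### B.4 Lower Bounds for the Posterior

Given a cutoff $\chi$, take the interior population $\mathscr G=\sum_{j\ge1}\mathscr G_{2^j}/\{j(j+1)\}$. Put $e(L)=\inf_{F\in\mathcal F_L^+}\|F-f_0\|$. Apply Theorem 1(b) with $k=2^j\in[4\log_2L,8\log_2L)$. For large $L$,
$$\sup_{|r|\ge C(\log L)^\gamma}|\widehat{\chi g}(r)|\le C(\log\log L)\,e(L)+10/L.\tag{8}$$

**Proof of (b).** Choose $\chi$ so that $\chi g$ is not Gevrey of order $\gamma$. Suppose that $e(N^2)\le N^{-c}$ for all large $N$. For large $|r|$, apply (8) with $L=N^2$ and $N=\lfloor\exp(c'|r|^{1/\gamma})\rfloor$, where $c'$ is small. This gives $|\widehat{\chi g}(r)|\le C\exp(-c''|r|^{1/\gamma})$, a contradiction. So $e(N^2)>N^{-c}$ along a subsequence, and (7) proves (b).

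**Proof of (c).** Take the Weierstrass function $g(u)=c\sum_{j\ge0}2^{-js}\cos(2\pi2^ju)$, which lies in $C^s$ for noninteger $s$. Every other frequency of $g$ is at distance at least $2^{j-1}$ from $2^j$, and $\hat\chi$ decays faster than any power. Therefore
$$\widehat{\chi g}(2^j)=\{\tfrac c2\hat\chi(0)+o(1)\}2^{-js}.$$
Use (8) with the smallest permitted $r$ that is a power of 2. This gives $e(L)\ge c'(\log L)^{-\gamma s}/\log\log L$, and (7) proves (c). ∎

## C Proof of Theorem 3

Put $\omega=\int x\Psi(x)\,dx$. The centered mean is
$$V=\int x\,G(dx)-\tfrac12=\omega\sum_{j,i}2^{-j(\beta+2)}U_{ji}.$$
Its law is an infinite convolution of centered uniform laws. It therefore has a compactly supported, symmetric, unimodal $C^\infty$ density $\varrho$, and $\varrho(0)>0$. The second distributional derivative of $|v|\varrho(v)$ is $2\varrho(0)\delta_0$ plus an integrable function. By the Riemann–Lebesgue lemma,
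$$\mathbb E\,|V|e^{\mathrm i\xi V}=-\{2\varrho(0)+o(1)\}\xi^{-2}\qquad\text{as }|\xi|\to\infty.\tag{9}$$

Let $k=\lceil4\log_2L\rceil$, and let $n=2^j$ be the smallest power of 2 with $n\ge20k$. Set $\xi=\pi n^{\beta+2}/\omega$. At level $j$, write $U_{ji}=U_i'+z_i/2$, where the $U_i'$ are uniform on $[-1/2,1/2]$ and the $z_i$ are independent uniform signs.

Condition on everything except $z$. Since $\int\Psi=0$, each interval probability depends on at most two signs. Also, $e^{\mathrm i\xi V}$ equals a constant of modulus 1 times $\prod_iz_i$. So the conditional expectation of $|V|e^{\mathrm i\xi V}$ has modulus at most $\Delta_{20k}(|V|)$.

Apply Lemma 2 with $w=2$ and average over the conditioning. For every $F\in\mathcal F_L^+$,
$$\big|\mathbb E\,|V|e^{\mathrm i\xi V}\big|\le\sqrt2\,\big\{\|F-f_0\|_{L_2(\mathscr G)}+1/L\big\}.$$
Since $|\xi|\asymp(\log L)^{\beta+2}$, the approximation bound follows from (9). The posterior statement follows from (7). ∎

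## D Details on the Assumptions

**Main effects.** A nonconstant continuous $\psi$ is nonconstant along some axis-parallel segment. Choose such a segment with different values at its ends, and divide the difference into $2n$ equal steps. The first passage points of these levels define $2n$ consecutive intervals. Every second interval gives Assumption 2 with $d=\alpha=1$.

**Interactions.** For $\alpha<1$ and a large even integer $\nu$, consider the $\alpha$-Hölder function
$$\sum_{j\ge1}\nu^{-j\alpha}\prod_{p=1}^d\cos(\pi\nu^jx_p).$$
On a grid cube of side $\nu^{-J}$, term $J$ has alternating sum $\pm2^d\nu^{-J\alpha}$. Later terms contribute zero. Earlier terms contribute at most
$$\pi^d\nu^{-J\alpha}\sum_{l\ge1}\nu^{-l(d-\alpha)}\le\nu^{-J\alpha}$$
when $\nu$ is large. Taking every second interval in each coordinate gives $(\nu^J/2)^d$ disjoint cubes. After rescaling the range to $[0,1]$, Assumptions 1 and 2 both hold.

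**Random dictionaries.** Suppose $\bar G$ has continuous marginals. Draw $N$ trees from the BART prior on the percentile scale of $\bar G$, independently of the data. This is the random-feature scheme of Linero et al. (2026), with population percentiles in place of empirical ones. The trees have $O(N)$ leaves with probability tending to 1.

Put $\delta=N^{-1/(4d)}$. A dyadic cell $Q$ with a side of percentile length at most $2\delta$ has $\bar G(Q)\le2\delta$. For any other cell, consider a path of at most $2d$ splits whose cutpoints lie inside the faces of $Q$ and within $\delta$ of them. It ends in a leaf $A\subset Q$ with $\bar G(Q\setminus A)\le2d\delta$.

Each tree contains such a leaf with probability at least $c\delta^{2d}=cN^{-1/2}$. There are $O(N^d)$ cells to consider. A union bound shows that the dictionary is rich, for any $\kappa<1/(4d)$, with probability tending to 1.
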